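\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cut}{\operatorname{cut}}

\title{Linear-Time Global Approximation of Bilevel Problems with Coupled Constraints on Bounded-Degree Planar Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalty methods for bilevel optimization with coupled constraints scale to large networks, but they guarantee only stationarity. This paper determines the cost of global near-optimality when the objectives and constraints consist of bounded Lipschitz local terms on an $n$-node planar graph of bounded degree. We assume that the lower level is smooth and convex, has coordinatewise bounded multipliers, and is uniformly convex of order $q\ge2$ in the variables that enter the upper-level objective. Active constraints may be linearly dependent, and the upper level may be nonconvex or discrete. Our algorithm returns a decision whose true bilevel cost is within $\epsilon n$ of the global optimum in time $2^{\tilde{\cO}(\epsilon^{-p})}n$. Here $p=q-1$ if the uniform convexity extends to all lower-level variables, and $p=q$ otherwise. Under the Gap Exponential Time Hypothesis (Gap-ETH), both exponents are optimal for every $q$. If the curvature or the multiplier bound may deteriorate with $n$, a fixed accuracy is already NP-hard. The analysis rests on a sharp law for how far a local change propagates through a degenerate convex program. For planar logit network design with short prescribed routes and interval bounds on the capacities, the optimal exponent under Gap-ETH is exactly $2$.
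\end{abstract}

\section{Introduction}

Bilevel optimization (BLO) models a leader who acts first and a follower who responds optimally. In infrastructure planning, the leader changes what the follower is allowed to do: a planner installs capacities, and users choose flows that respect them. This gives the problem with coupled constraints (CCs)
\begin{subequations}\label{eq:blo}
\begin{align}
\min_{x\in\X}\quad&\Phi(x):=f(x,y^*(x))\\
\text{s.t.}\quad&y^*(x)\in\arg\min_{y\in\Y(x)}g(x,y),\qquad \Y(x):=\{y\in\Y:g^c(x,y)\le0\}.\label{eq:ll}
\end{align}
\end{subequations}

Jiang et al.~\cite{blocc} designed a first-order penalty method, BLOCC, for \eqref{eq:blo} and ran it on a transportation model with tens of thousands of variables. Their guarantee, like those of related methods \cite{yao,kornowski,jiang25,shen26}, is approximate stationarity. This says little about the quality of a design. The one-dimensional example in \cite{blocc} already has several local minima, so $n$ copies of it have exponentially many. We therefore ask
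\begin{center}
\emph{Can network-structured BLO with CCs be solved to near-global optimality\\ in time linear in the size of the network?}
\end{center}

For single-level problems on planar graphs, Baker's method \cite{baker} achieves this by removing a few nodes and solving the remaining pieces. The obstacle in BLO is that sparsity of $f$, $g$ and $g^c$ does not make $\Phi$ sparse, since one capacity can change the response everywhere. We show that this can make planar problems NP-hard to approximate.

Nevertheless, the answer is positive on bounded-degree planar networks under two conditions on the follower: curvature in the variables that the leader cares about, and a bound on each multiplier. We replace the value-function penalty of \cite{blocc} by a primal-dual gap that is a sum of local terms. With $L=g+\langle\mu,g^c\rangle$ and $y_i\in\Y_i$ the follower's block at node $i$, we minimize
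\begin{equation}\label{eq:intro}
\boxed{\;f+\gamma\underbrace{\sum_i\max_{\xi\in\Y_i}\langle\nabla_{y_i}L,\,y_i-\xi\rangle}_{\text{stationarity gap}}
+\gamma\underbrace{\big(M\|[g^c]_+\|_1-\langle\mu,g^c\rangle\big)}_{\text{complementarity gap}}\;}
\end{equation}
jointly over $x\in\X$, $y\in\Y$ and $0\le\mu\le M$. The weight $\gamma$ must grow with the accuracy, which makes every removed node more expensive than in a single-level problem. This raises a second question.
\begin{center}
\emph{Is that extra cost caused by the penalty, or is it inherent in having a follower?}
\end{center}
It can be removed when all of the follower's variables have curvature. Under Gap-ETH it is inherent when some of them, such as route flows, have none.

\subsection{Main contributions}

The results below are for problems built from local terms on a graph of bounded degree, under Assumptions~\ref{as:local}--\ref{as:mult}. Accuracy $\epsilon$ means $\Phi(x)\le\inf\Phi+\epsilon n$.

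\begin{itemize}
\item[\bf C1)] In Section~\ref{sec:reform}, we prove a sharp locality law for the follower without the linear independence constraint qualification (LICQ). For a strongly convex follower, a change on a node set $S$ moves the response by $\cO\big(\sum_i(1+\dist(i,S))^{-1}\big)$ in total.

\item[\bf C2)] In Section~\ref{sec:main}, we give a global algorithm for planar graphs with running time $2^{\tilde{\cO}(\epsilon^{-p})}n$ and prove that $p$ is optimal under Gap-ETH. A strongly convex follower gives $p=1$, the exponent of Baker's single-level scheme. Adding variables without curvature gives $p=2$. For uniform convexity of order $q$, the two exponents are $q-1$ and $q$. On graphs of bounded treewidth the time is $n\cdot\mathrm{poly}(1/\epsilon)$.

\item[\bf C3)] In Section~\ref{sec:app}, we treat a route-based version of the design model of \cite{blocc}, on planar networks with short routes. Its optimal exponent under Gap-ETH is $2$ when some links may have fixed capacity. It is at most $1$ when all capacities are free.
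\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c}
\hline\hline
Follower & Time of our algorithm & Lower bound\\\hline
Strongly convex in all variables & $2^{\tilde{\cO}(\epsilon^{-1})}n$ & $2^{\Omega(\epsilon^{-1})}$\\
Strongly convex in the variables of $f$ & $2^{\tilde{\cO}(\epsilon^{-2})}n$ & $2^{\Omega(\epsilon^{-2})}$\\
Order $q$ in all variables & $2^{\tilde{\cO}(\epsilon^{-(q-1)})}n$ & $2^{\Omega(\epsilon^{-(q-1)})}$\\
Order $q$ in the variables of $f$ & $2^{\tilde{\cO}(\epsilon^{-q})}n$ & $2^{\Omega(\epsilon^{-q})}$\\
No uniform curvature or no multiplier bound & --- & NP-hard for a fixed $\epsilon$\\
\hline\hline
\end{tabular}
\caption{Cost of additive error $\epsilon n$ on bounded-degree planar graphs. The first four rows assume bounded multipliers, and their lower bounds assume Gap-ETH.}
\label{tab:summary}
\end{table}

\subsection{Related works}

\textbf{Stationarity for BLO with CCs.} LV-HBA \cite{yao} and BLOCC \cite{blocc} find stationary points of penalty reformulations, and \cite{jiang25,shen26} develop this approach further. Kornowski et al.~\cite{kornowski} obtain Goldstein stationarity of $\Phi$ under linear constraints. These methods need no graph structure and are polynomial in $1/\epsilon$. They do not bound $\Phi(x)-\inf\Phi$.

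\textbf{Global methods for BLO.} Even linear BLO is strongly NP-hard \cite{hansen}. Branch-and-bound \cite{gumus} and semidefinite hierarchies \cite{jeya} converge globally, without polynomial time bounds. Xiao and Chen \cite{xiaochen} highlight global optimality as an open problem and prove it under Polyak--{\L}ojasiewicz conditions on the penalty. Buchheim and Duer \cite{buchheim} classify linear BLO when the follower has few variables or few constraints. Constant-factor approximations are known for a congestion-based design model \cite{gairing}. Here the numbers of leader variables, follower variables and CCs all grow with $n$, and $\Phi$ may have exponentially many local minima. We know of no earlier bounds like those in Table~\ref{tab:summary} for this regime.

\textbf{Optimization on sparse graphs.} Several of our tools are classical. Layering is due to Baker \cite{baker}, and Marx \cite{marx} proved lower bounds on the accuracy exponents of single-level planar schemes. Discretization on tree-like graphs appears in \cite{kearns,bienstock}, and gap-function penalties in \cite{marcottezhu}. Shin, Anitescu and Zavala \cite{shin} prove exponential decay of sensitivity under uniform LICQ and second-order conditions. Such decay fails in our setting. Our replacement adapts the energy method behind Saint-Venant's principle \cite{toupin}. The new ingredients are the resulting locality law and the amplifying followers used in the lower bounds.

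\section{A Local Primal-dual Penalty Reformulation}\label{sec:reform}

\subsection{The challenges in global BLO with coupled constraints}

The \emph{first challenge} is that the value function $v(x)=\min_{y\in\Y(x)}g(x,y)$, which is used in the penalty of \cite{blocc}, couples all coordinates of $x$. Freezing the variables on a separator would decouple them, but it may make the CCs infeasible.

The \emph{second challenge} is that influence can decay slowly. On a path, let the follower minimize $\sum_iy_i^2$ over $[0,1]^n$ subject to $y_1\ge x$ and $y_i\ge\frac{i-1}{i}y_{i-1}$. This problem is strongly convex and has multipliers at most $4$ for $x\in[0,1]$. Its solution is $y_i^*=x/i$, so the total effect of one leader variable is unbounded as $n$ grows.

\subsection{The gap-based penalty reformulation}

Let $G=(V,E)$ have $n$ nodes and maximum degree at most $D$. Let $B_i$ be the ball of radius $R\ge1$ around node $i$. Node $i$ holds $x_i\in\X_i$ and $y_i=(u_i,z_i)\in\Y_i$, where any block may be absent. We set $\X=\prod_i\X_i$ and $\Y=\prod_i\Y_i$. The leader's objective depends on $y$ only through $u$.

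\begin{assumption}[Local structure]\label{as:local}
The sets $\X_i,\Y_i\subseteq[-\ell,\ell]^d$ are nonempty and compact, and $\Y_i$ is convex. We have $f=\sum_if_i(x,u)$, $g=\sum_ig_i(x,y)$ and $g^c=(g_i^c(x,y))_{i\in V}$, where $g^c_i$ has at most $d$ rows. Terms with index $i$ depend only on the variables in $B_i$. The functions $g_i,g_i^c$ are continuously differentiable in $y$. On $\X\times\Y$, the maps $f_i$, $g_i^c$, $\nabla_yg_i$ and $\nabla_yg_i^c$ are bounded by $\ell$ and $\ell$-Lipschitz.
\end{assumption}

\begin{assumption}[Curvature]\label{as:curv}
Each row of $g^c(x,\cdot)$ is convex. There are $q\ge2$ and $\alpha>0$ such that, for all $x\in\X$ and $y,y'\in\Y$,
\[
\langle\nabla_yg(x,y)-\nabla_yg(x,y'),\,y-y'\rangle\ge\alpha\sum_i\|u_i-u_i'\|^q .
\]
\end{assumption}

\begin{assumption}[Bounded multipliers]\label{as:mult}
For each $x\in\X$, the set $\Y(x)$ is nonempty, and $\min_{y\in\Y}L(x,y,\mu)=v(x)$ for some $\mu\in\M:=[0,M]^{d_c}$. Here $d_c$ is the number of CCs.
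\end{assumption}

We call the follower \emph{fully curved} if $y=u$, and \emph{partially curved} otherwise. We put
\[
p:=q-1\quad\text{(fully curved)},\qquad p:=q\quad\text{(partially curved)}.
\]
The theory in \cite{blocc} concerns a fully curved follower with $q=2$, LICQ, and multipliers bounded in Euclidean norm. We need no LICQ, and neither $\mu$ nor $z$ has to be unique. The sets $\X_i$ may be finite.

Throughout, $C$ and the constants in $\cO(\cdot)$ depend only on $(D,R,d,\ell,q,\alpha,M)$, and $C$ may change between occurrences. The notation $\tilde{\cO}$ hides powers of $\ln(1/\epsilon)$. The next lemma gives one way to verify Assumption~\ref{as:mult}. Section~\ref{sec:app} covers a case where Slater's condition fails.

\begin{lemma}\label{lem:slater}
Suppose Assumptions~\ref{as:local} and~\ref{as:curv} hold, and the sizes of the balls of $G$ are bounded by a fixed polynomial in their radius. Suppose also that for some fixed $\rho>0$, each $x\in\X$ admits $\bar y\in\Y$ with $g^c(x,\bar y)\le-\rho\mathbf 1$. Then Assumption~\ref{as:mult} holds with $M$ independent of $n$.
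\end{lemma}

Write $h_i=M\|[g_i^c]_+\|_1$ and $h=\sum_ih_i=\max_{\mu\in\M}\langle\mu,g^c\rangle$. For $S\subseteq V$, define the gap
\begin{equation}\label{eq:gap}
\Gamma_S(x,y,\mu):=\sum_{i\notin S}\max_{\xi\in\Y_i}\langle\nabla_{y_i}L(x,y,\mu),y_i-\xi\rangle
+\sum_{i\in V}\big(h_i(x,y)-\langle\mu_i,g_i^c(x,y)\rangle\big).
\end{equation}
Every summand is nonnegative on $\X\times\Y\times\M$. We call $y\in\Y$ an \emph{$S$-response} to $x$ if $\Gamma_S(x,y,\mu)=0$ for some $\mu\in\M$. Such a follower is frozen on $S$ and may violate the CCs at unit price $M$.

\begin{lemma}\label{lem:gap}
Suppose Assumptions~\ref{as:local}--\ref{as:mult} hold. Let $x\in\X$, $\mu\in\M$, and let $y,y'\in\Y$ agree on $S$.
\begin{enumerate}
\item[(a)] $\Gamma_S(x,y,\mu)\ge\langle\nabla_yg(x,y),y-y'\rangle+h(x,y)-h(x,y')$.
\item[(b)] If $y'$ is an $S$-response to $x$, then $\Gamma_S(x,y,\mu)\ge\alpha\sum_i\|u_i-u_i'\|^q$.
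\item[(c)] Some $S$-response to $x$ agrees with $y$ on $S$. Every solution of \eqref{eq:ll} is an $S$-response.
\end{enumerate}
\end{lemma}

Fix a reference point $(x^0,y^0)\in\X\times\Y$, which need not satisfy the CCs. Let $\X^S$ and $\Y^S$ consist of the points that agree with it on $S$. By Lemma~\ref{lem:gap}, each $x\in\X^S$ has an $S$-response in $\Y^S$, and its $u$-part $\bar u$ is unique. We define $\Phi_S(x):=f(x,\bar u)$. In particular, $\Phi=\Phi_\emptyset$ is well defined.

\begin{theorem}[Approximate equivalence]\label{thm:pen}
Suppose Assumptions~\ref{as:local}--\ref{as:mult} hold, and let $H_\gamma:=f+\gamma\Gamma_S$ with $\gamma>0$. For every $x\in\X^S$,
\[
\Phi_S(x)-C\gamma^{-1/(q-1)}n\;\le\;\min_{y\in\Y^S,\ \mu\in\M}H_\gamma(x,y,\mu)\;\le\;\Phi_S(x).
\]
\end{theorem}

The proofs are in Appendix~\ref{app:reform}. For $S=\emptyset$, the function $H_\gamma$ is \eqref{eq:intro}.

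\subsection{Locality of the lower-level response}

Accuracy $\epsilon$ in Theorem~\ref{thm:pen} calls for $\gamma\approx\epsilon^{1-q}$. Applying Baker's method directly to \eqref{eq:intro} would charge $\gamma$ for each removed node. We instead compare $\Phi_S$ with $\Phi$ before penalizing. Define
\begin{equation}\label{eq:E}
\E(S):=\begin{cases}
\sum_{i\in V}\big(1+\dist(i,S)\big)^{-1/(q-1)}&\text{(fully curved)},\\[2pt]
n^{1-1/q}|S|^{1/q}&\text{(partially curved)},
\end{cases}
\end{equation}
where nodes at infinite distance contribute zero.

\begin{theorem}[Locality]\label{thm:loc}
Suppose Assumptions~\ref{as:local}--\ref{as:mult} hold. Let $x,x'\in\X$ agree outside $S$, and let $y,y'$ be $S$-responses to $x,x'$, respectively. Then
\[
\sum_{i\in V}\|u_i-u_i'\|\le C\,\E(S).
\]
Consequently, $|\Phi(x)-\Phi_S(x')|\le C\,\E(S)$ whenever $x'\in\X^S$. In each case of \eqref{eq:E}, the first bound is attained up to a constant factor by instances with $|S|=1$ and arbitrarily large $n$.
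\end{theorem}

Planarity is not needed here. The proof, in Appendix~\ref{app:loc}, exchanges the two responses beyond distance $t$ from $S$. All terms cancel except those in a thin shell, so the shell controls the entire difference beyond it. For a fully curved follower these inequalities can be summed over $t$. For a partially curved follower, the variables $z$ can carry a signal through every shell at no cost.

\section{Main Results}\label{sec:main}

Let $\Phi^*=\inf_{\X}\Phi$. We call $x\in\X$ \emph{$\epsilon$-optimal} if $\Phi(x)\le\Phi^*+\epsilon n$. This is accuracy $\epsilon$ for the average cost per node, evaluated at the follower's exact response.

We count arithmetic operations, evaluations of local terms and their gradients, and linear optimizations over the sets $\Y_i$. We assume that, for $\delta\le1/2$, a $\delta$-net of each $\X_i$ and $\Y_i$ can be listed in time $\delta^{-\cO(1)}$.

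\subsection{GLOCC algorithm}

Algorithm~\ref{alg:main} performs \textbf{GL}obal \textbf{O}ptimization with \textbf{C}oupled \textbf{C}onstraints. It freezes a neighborhood of a node set $K$ and minimizes the discretized penalty over the remaining variables. It never solves the full lower-level problem or projects onto the CCs.

\begin{algorithm}[h]
\caption{GLOCC}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{inputs:} node set $K$, accuracy $\epsilon\in(0,1/2]$, reference point $(x^0,y^0)$.
\State Set $S=\{i:\dist(i,K)\le2R\}$ and $\gamma=\epsilon^{1-q}$.
\State Fix $(x_i,y_i)=(x_i^0,y_i^0)$ for $i\in S$.
\State If $B_i\subseteq S$, fix $\mu_i$ at a maximizer of $\langle\mu_i,g_i^c(x^0,y^0)\rangle$ over $0\le\mu_i\le M$.\label{step:mu}
\State Restrict each remaining block $x_i$, $y_i$, $\mu_i$ to an $\epsilon^q$-net of its domain.
\State Minimize $H_\gamma=f+\gamma\Gamma_S$ over these nets by dynamic programming on $G-K$.
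\State \textbf{output:} the leader's part $\hat x$ of the minimizer.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Suppose Assumptions~\ref{as:local}--\ref{as:mult} hold and $G-K$ has treewidth at most $\tau$, where $\tau\ge0$. Algorithm~\ref{alg:main} runs in time $n\,\epsilon^{-\cO(\tau+1)}$ and returns $\hat x\in\X$ with
\[
\Phi(\hat x)\le\Phi^*+C\big(\epsilon n+\E(K)\big).
\]
\end{theorem}

On graphs of bounded treewidth we take $K=\emptyset$ and obtain time $n\cdot\mathrm{poly}(1/\epsilon)$. Replacing $\epsilon$ by $\epsilon/(Cn)$ then gives absolute error $\epsilon$ in time polynomial in $n$ and $1/\epsilon$.

\subsection{Linear time on planar networks}

On a planar graph we let $K$ consist of every $T$-th breadth-first layer, with the offset that minimizes $\E(K)$.

\begin{theorem}[Global approximation]\label{thm:planar}
Suppose Assumptions~\ref{as:local}--\ref{as:mult} hold and $G$ is planar. For every $\epsilon\in(0,1/2]$, an $\epsilon$-optimal decision can be computed deterministically in time
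\[
2^{\cO(\epsilon^{-1}\ln^2\epsilon^{-1})}\,n\quad\text{if }p=1,\qquad\qquad
2^{\cO(\epsilon^{-p}\ln\epsilon^{-1})}\,n\quad\text{if }p>1 .
\]
\end{theorem}

Theorems~\ref{thm:alg} and~\ref{thm:planar} are proved in Appendix~\ref{app:main}.

\subsection{Matching lower bounds}

Gap-ETH \cite{dinur,manurangsi} asserts that there are $c,\eta>0$ with the following property. Among 3-CNF formulas with $N$ variables and $\cO(N)$ clauses, no algorithm with running time $\cO(2^{cN})$ distinguishes the satisfiable ones from those in which at most a $1-\eta$ fraction of the clauses can be satisfied.

\begin{theorem}[Optimality of the exponents]\label{thm:lower}
The following statements hold for planar instances with linear $f$, linear CCs, box domains, and a separable $g$ that does not depend on $x$.
\begin{enumerate}
\item[(a)] Assume Gap-ETH. Fix $q\ge2$, and fix either the fully or the partially curved case. There are values of $(D,R,d,\ell,\alpha,M)$ and $c>0$ such that no algorithm finds $\epsilon$-optimal decisions under Assumptions~\ref{as:local}--\ref{as:mult} in time $2^{c\epsilon^{-p}}n^{\cO(1)}$.
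\item[(b)] Consider fully curved followers with $q=2$. Allow either $M=\cO(\sqrt n)$ or $1/\alpha=\cO(\sqrt n)$, and keep the other parameters at suitable fixed values. In both cases, finding an $\epsilon_0$-optimal decision is NP-hard for some fixed $\epsilon_0>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Drawing a Max-Cut instance with $N$ vertices in the plane takes $n\approx N^2$ nodes. This dilutes its approximation gap to $\epsilon\approx1/N$, which explains the exponent $1$ for single-level problems. A follower can undo part of the dilution. Using variables without curvature, it converts a unit signal into $N$ responses of size $N^{-1/q}$. Their cost to the follower is $\cO(1)$, and the multipliers stay bounded. Their effect on the leader is $N^{1-1/q}$, so the gap becomes $\epsilon\approx N^{-1/q}$.

\begin{remark}[Several followers]
The proofs of Theorems~\ref{thm:pen}--\ref{thm:planar} use $g$ only through the field $\nabla_yg$. They apply unchanged to a variational inequality over $\Y(x)$ whose field satisfies Assumption~\ref{as:curv} and has bounded Lipschitz components of range $2R$. Assumption~\ref{as:mult} is then read as the existence of a KKT pair with $\mu\in\M$.
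\end{remark}

\section{Application to Transportation Network Design}\label{sec:app}

We consider a route-based version of the model in \cite{blocc}. The road network is planar and has bounded degree. The planner chooses a capacity $x_e\in[\underline x_e,\overline x_e]$ for each directed link $e$, at unit cost $c_e$. An existing link has $\underline x_e=\overline x_e$.

A market $k$ is an origin-destination pair with demand $w_k$, fare $m_k$ and outside travel time $t_k^{\rm ext}$. It has a prescribed set $\mathcal P_k$ of routes, each with at most $R$ links. Route $P$ takes time $t_P$ and carries a share $z_P\ge0$. The share served by the network is $u_k=\sum_{P\in\mathcal P_k}z_P\le1$. The problem is \eqref{eq:blo} with
\begin{subequations}\label{eq:nd}
\begin{align}
f&=\sum_ec_ex_e-\sum_km_kw_ku_k,\\
g&=\sum_kw_k\Big(\sum_{P\in\mathcal P_k}t_Pz_P+t_k^{\rm ext}(1-u_k)+\phi(u_k)\Big),\\
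g^c_e&=\sum_kw_k\sum_{P\in\mathcal P_k:\,e\in P}z_P-x_e .
\end{align}
\end{subequations}
Here $\phi(u)=(u+\kappa)\ln(u+\kappa)+(1-u+\kappa)\ln(1-u+\kappa)$ is the logit entropy. The fixed shift $\kappa\in(0,1]$ plays the role of the truncation in \cite{blocc}. All data are nonnegative and uniformly bounded, and the demands are bounded away from zero. Route flows need not be unique, and Slater's condition fails when a capacity is zero.

\begin{theorem}\label{thm:nd}
For the model \eqref{eq:nd}, the following hold.
\begin{enumerate}
\item[(a)] An $\epsilon$-optimal design can be found in time $2^{\cO(\epsilon^{-2}\ln\epsilon^{-1})}n$.
\item[(b)] Assume Gap-ETH. For every $\kappa$, there are fixed bounds on the degree, the route length and the data, and a constant $c>0$, for which time $2^{c\epsilon^{-2}}n^{\cO(1)}$ is impossible.
\item[(c)] Suppose all capacities are free: $\underline x_e=0$, and $\overline x_e$ is at least the total demand that can use $e$. Then time $2^{\cO(\epsilon^{-1}\ln\epsilon^{-1})}n$ suffices.
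\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:nd}. The capacities in \cite{blocc} are free, as in (c). The instances in (b) use existing links. Thus, under Gap-ETH, extending a network is harder than designing one from scratch.

\section{Conclusions and Future Work}

On bounded-degree planar networks, lower-level curvature and bounded multipliers make BLO with CCs globally approximable in linear time. Under Gap-ETH, the accuracy exponent is $q-1$ or $q$, depending on whether all follower variables are curved.

These are complexity results. The error is additive, the constants in the dynamic program are large, and we make no claim about practical speed. Dense models, such as the SVM problem in \cite{blocc}, and networks with long routes are not covered. It remains open to close the logarithmic gaps in the exponents and to find the right exponents when degrees are unbounded.

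\begin{thebibliography}{99}\small
\bibitem{alimonti} P.~Alimonti and V.~Kann. Some APX-completeness results for cubic graphs. \emph{Theoret. Comput. Sci.}, 237, 2000.
\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45, 1998.
\bibitem{baker} B.~S. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM}, 41, 1994.
\bibitem{bertele} U.~Bertel\`e and F.~Brioschi. \emph{Nonserial Dynamic Programming}. Academic Press, 1972.
\bibitem{bienstock} D.~Bienstock and G.~Mu\~noz. LP formulations for polynomial optimization problems. \emph{SIAM J. Optim.}, 28, 2018.
\bibitem{buchheim} C.~Buchheim and L.~T. Duer. Parameterized complexity of bilevel linear optimization. arXiv:2612.28938, 2026.
\bibitem{cygan} M.~Cygan et al. \emph{Parameterized Algorithms}. Springer, 2015.
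\bibitem{dinur} I.~Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
\bibitem{gairing} M.~Gairing, T.~Harks, and M.~Klimm. Complexity and approximation of the continuous network design problem. \emph{SIAM J. Optim.}, 27, 2017.
\bibitem{gumus} Z.~H. G\"um\"u\c{s} and C.~A. Floudas. Global optimization of nonlinear bilevel programming problems. \emph{J. Global Optim.}, 20, 2001.
\bibitem{hansen} P.~Hansen, B.~Jaumard, and G.~Savard. New branch-and-bound rules for linear bilevel programming. \emph{SIAM J. Sci. Stat. Comput.}, 13, 1992.
\bibitem{hartman} P.~Hartman and G.~Stampacchia. On some non-linear elliptic differential-functional equations. \emph{Acta Math.}, 115, 1966.
\bibitem{jeya} V.~Jeyakumar, J.~B. Lasserre, G.~Li, and T.~S. Pham. Convergent semidefinite programming relaxations for global bilevel polynomial optimization problems. \emph{SIAM J. Optim.}, 26, 2016.
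\bibitem{jiang25} L.~Jiang, Q.~Xiao, L.~Chen, and T.~Chen. Efficient penalty-based bilevel methods: improved analysis, novel updates, and flatness condition. arXiv:2511.16796, 2025.
\bibitem{blocc} L.~Jiang, Q.~Xiao, V.~M. Tenorio, F.~Real-Rojas, A.~G. Marques, and T.~Chen. A primal-dual-assisted penalty approach to bilevel optimization with coupled constraints. arXiv:2406.10148, 2024.
\bibitem{kearns} M.~Kearns, M.~Littman, and S.~Singh. Graphical models for game theory. In \emph{UAI}, 2001.
\bibitem{korhonen} T.~Korhonen. A single-exponential time 2-approximation algorithm for treewidth. In \emph{FOCS}, 2021.
\bibitem{kornowski} G.~Kornowski, S.~Padmanabhan, K.~Wang, Z.~Zhang, and S.~Sra. First-order methods for linearly constrained bilevel optimization. arXiv:2406.12771, 2024.
\bibitem{manurangsi} P.~Manurangsi and P.~Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In \emph{ICALP}, 2017.
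\bibitem{marcottezhu} P.~Marcotte and D.~L. Zhu. Exact and inexact penalty methods for the generalized bilevel programming problem. \emph{Math. Program.}, 74, 1996.
\bibitem{marx} D.~Marx. On the optimality of planar and geometric approximation schemes. In \emph{FOCS}, 2007.
\bibitem{py} C.~H. Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. System Sci.}, 43, 1991.
\bibitem{shen26} Y.~Shen, Y.~He, W.~Wang, and Q.~Lin. Penalty-based first-order methods for bilevel optimization with minimax and constrained lower-level problems. arXiv:2605.08006, 2026.
\bibitem{shin} S.~Shin, M.~Anitescu, and V.~M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. \emph{SIAM J. Optim.}, 32, 2022.
\bibitem{toupin} R.~A. Toupin. Saint-Venant's principle. \emph{Arch. Rational Mech. Anal.}, 18, 1965.
\bibitem{xiaochen} Q.~Xiao and T.~Chen. Unlocking global optimality in bilevel optimization: a pilot study. arXiv:2408.16087, 2024.
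\bibitem{yao} W.~Yao, C.~Yu, S.~Zeng, and J.~Zhang. Constrained bi-level optimization: proximal Lagrangian value function approach and Hessian-free algorithm. In \emph{ICLR}, 2024.
\end{thebibliography}

\appendix

\section{Preliminaries}

We use the following published results.

\begin{lemma}[\cite{hartman}]\label{lem:vi}
A continuous vector field $F$ on a nonempty compact convex set $\Omega\subset\mathbb R^m$ has a point $\bar\omega\in\Omega$ with $\langle F(\bar\omega),\omega-\bar\omega\rangle\ge0$ for all $\omega\in\Omega$.
\end{lemma}

\begin{lemma}[Treewidth]\label{lem:tw}\leavevmode
\begin{enumerate}
\item[(a)] For an $n$-node graph of treewidth at most $\tau$, a tree decomposition of width at most $2\tau+1$ with $\cO(n)$ bags can be found in time $2^{\cO(\tau+1)}n$ \cite{korhonen}.
\item[(b)] Consider a sum of $\cO(n)$ terms in variables that each take at most $m\ge2$ values. Suppose a tree decomposition with $\cO(n)$ bags of size at most $b$ is given, and each term is assigned to a bag containing its variables. Then the sum can be minimized in time $n\,m^{\cO(b)}$ \cite{bertele}.
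\item[(c)] Any $T$ consecutive breadth-first layers of a connected planar graph induce a subgraph of treewidth $\cO(T)$ \cite[Section 7.7]{cygan}.
\end{enumerate}
\end{lemma}

\begin{lemma}[Max-Cut]\label{lem:cut}
There is $\eta>0$ such that the following task is NP-hard: given a graph with $N$ vertices and maximum degree $3$, find a cut within $\eta N$ of the maximum. Under Gap-ETH, there are $\eta,c_0>0$ for which it cannot be done in time $\cO(2^{c_0N})$.
\end{lemma}

Lemma~\ref{lem:cut} follows from the PCP theorem \cite{almss}, respectively Gap-ETH, by the L-reductions in \cite{py,alimonti}. These have linear size, because they increase the optimum by at most a constant factor and a maximum cut contains at least half of the edges.

\section{Analysis of the Penalty Reformulation}\label{app:reform}

Since degrees are bounded, every ball of radius $2R$ has at most $C$ nodes. We use this without comment.

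\subsection{Proof of Lemma~\ref{lem:slater}}

In this proof $C$ does not involve $M$. Fix $x$, a solution $y^*$ of \eqref{eq:ll}, and a multiplier $\mu\ge0$, which exists by Slater's condition. Fix a node $i$ and $\lambda\in(0,1)$. Put $\theta_j=\lambda^{\dist(i,j)}$ and $y_j=y_j^*+\theta_j(\bar y_j-y_j^*)$ for all $j$.

On $B_j$, the point $y$ differs from $y^*+\theta_j(\bar y-y^*)$ by at most $C(\lambda^{-R}-1)\theta_j$. At the latter point, convexity gives $g_j^c\le-\rho\theta_j\mathbf 1$. Hence $g_j^c(x,y)\le-\frac\rho2\theta_j\mathbf 1$ for all $j$, once $\lambda$ is a constant close enough to $1$. Therefore
\[
v(x)\le L(x,y,\mu)\le v(x)+C\sum_j\theta_j-\frac\rho2\|\mu_i\|_1 .
\]
Polynomial growth bounds $\sum_j\theta_j$ independently of $i$ and $n$, and the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

(a) As $y$ and $y'$ agree on $S$, the first sum in \eqref{eq:gap} is at least $\langle\nabla_yL(x,y,\mu),y-y'\rangle$. Thus
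\[
\Gamma_S(x,y,\mu)\ge\langle\nabla_yg(x,y),y-y'\rangle+h(x,y)-\big\langle\mu,\;g^c(x,y)+\nabla_yg^c(x,y)(y'-y)\big\rangle .
\]
By convexity, the last inner product is at most $\langle\mu,g^c(x,y')\rangle\le h(x,y')$.

(b) Apply (a) again with $y$ and $y'$ exchanged, using a multiplier at which the gap of $y'$ vanishes. Adding the two inequalities cancels $h$, and Assumption~\ref{as:curv} gives the claim.

(c) Apply Lemma~\ref{lem:vi} to the field $(\nabla_yL,-g^c)$ on $\{\xi\in\Y:\xi_S=y_S\}\times\M$. At the resulting point, the inequalities in the $y$-blocks say that the first sum in \eqref{eq:gap} vanishes. The inequalities in $\mu$ say that $\mu$ maximizes $\langle\cdot,g^c\rangle$ over $\M$, so the second sum vanishes too.

Now let $y^*$ solve \eqref{eq:ll}, and take $\mu$ from Assumption~\ref{as:mult}. Then $v(x)\le L(x,y^*,\mu)\le g(x,y^*)=v(x)$. So $y^*$ minimizes $L(x,\cdot,\mu)$ over $\Y$, and $\langle\mu,g^c(x,y^*)\rangle=0=h(x,y^*)$. Both sums in \eqref{eq:gap} vanish. \qed

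\subsection{Proof of Theorem~\ref{thm:pen}}

Let $\bar y\in\Y^S$ be an $S$-response to $x$. Evaluating $H_\gamma$ at $\bar y$ and its multiplier gives the upper bound. For any $y\in\Y^S$ and $\mu\in\M$, Lemma~\ref{lem:gap}(b) and the Lipschitz continuity of the $f_i$ give
\[
H_\gamma(x,y,\mu)-\Phi_S(x)\ge\sum_i\big(\gamma\alpha\|u_i-\bar u_i\|^q-C\|u_i-\bar u_i\|\big).
\]
A summand is negative only if $\|u_i-\bar u_i\|\le(C/(\gamma\alpha))^{1/(q-1)}$. Each summand is therefore at least $-C\gamma^{-1/(q-1)}$. \qed

\section{Analysis of the Locality of Responses}\label{app:loc}

This section proves Theorem~\ref{thm:loc}. Put $r_i=\dist(i,S)$ and $\Delta_i=\|y_i-y_i'\|\le C$.

\paragraph{Step 1: a shell inequality.} We claim that for every integer $t\ge0$,
\begin{equation}\label{eq:shell}
\sum_{i:\,r_i>t}\|u_i-u_i'\|^q\le C\sum_{i:\,t<r_i\le t+2R}\Delta_i .
\end{equation}
Let $U=\{i:r_i>t\}$, which is disjoint from $S$. Exchange the responses on $U$:
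\[
\tilde y=(y'_U,\,y_{V\setminus U}),\qquad \tilde y'=(y_U,\,y'_{V\setminus U}),\qquad \delta=y-\tilde y=\tilde y'-y' .
\]
Both new points lie in $\Y$. On $S$, they agree with $y$ and $y'$, respectively. Since $y$ and $y'$ are $S$-responses, Lemma~\ref{lem:gap}(a) gives
\begin{align*}
\langle\nabla_yg(x,y),\delta\rangle&\le h(x,\tilde y)-h(x,y),\\
0&\le\langle\nabla_yg(x',y'),\delta\rangle+h(x',\tilde y')-h(x',y').
\end{align*}
We add these and apply Assumption~\ref{as:curv} to the pair $y,\tilde y$ at $x$. This yields
\begin{align}
\alpha\sum_{i\in U}\|u_i-u_i'\|^q\le{}&\sum_{i\in U}\big\langle\nabla_{y_i}g(x',y')-\nabla_{y_i}g(x,\tilde y),\,y_i-y_i'\big\rangle\nonumber\\
&+\sum_{j\in V}\big[h_j(x,\tilde y)-h_j(x,y)+h_j(x',\tilde y')-h_j(x',y')\big].\label{eq:swap}
\end{align}

The component $\nabla_{y_i}g$ depends only on nodes within distance $2R$ of $i$. Also $(x,\tilde y)=(x',y')$ on $U$. Hence the $i$-th term of the first sum vanishes if $r_i>t+2R$. Otherwise it is at most $C\Delta_i$.

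The $j$-th bracket in \eqref{eq:swap} vanishes if $B_j\cap U=\emptyset$. It also vanishes if $B_j\subseteq U$, because then $x=x'$, $\tilde y=y'$ and $\tilde y'=y$ on $B_j$. In the remaining case it is at most $C\sum_{i\in B_j\cap U}\Delta_i$, and all these nodes satisfy $t<r_i\le t+2R$. Each node lies in at most $C$ balls, so \eqref{eq:shell} follows.

\paragraph{Step 2: the partially curved case.} For $t=0$, the right side of \eqref{eq:shell} is at most $C|S|$. Adding the nodes of $S$ gives $\sum_i\|u_i-u_i'\|^q\le C|S|$. H\"older's inequality then gives $\sum_i\|u_i-u_i'\|\le Cn^{1-1/q}|S|^{1/q}$.

\paragraph{Step 3: the fully curved case.} Now $\Delta_i=\|u_i-u_i'\|$. Taking $t=n$ in \eqref{eq:shell} shows that $\Delta_i=0$ if $r_i=\infty$, so we discard those nodes. Sum \eqref{eq:shell} over $t\ge0$. Node $i$ occurs $r_i$ times on the left and at most $2R$ times on the right. Since also $\Delta_i^q\le C\Delta_i$, there is a constant $C_1$ with
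\[
\sum_i(1+r_i)\Delta_i^q\le C_1\sum_i\Delta_i .
\]
By this inequality, the nodes with $(1+r_i)\Delta_i^{q-1}\ge2C_1$ contribute at most half of $\sum_i\Delta_i$. Every other node has $\Delta_i\le(2C_1/(1+r_i))^{1/(q-1)}$. Hence $\sum_i\Delta_i\le2(2C_1)^{1/(q-1)}\E(S)$.

\paragraph{Step 4: the objective.} Let $x'\in\X^S$. Take for $y$ a solution of \eqref{eq:ll} at $x$, and for $y'$ an $S$-response to $x'$ in $\Y^S$. Since $|S|\le\E(S)$,
\[
|\Phi(x)-\Phi_S(x')|\le C|S|+C\sum_i\|u_i-u_i'\|\le C\,\E(S).
\]

\paragraph{Step 5: sharpness.} On a path, put $a_i=i^{-1/(q-1)}$ and let $x\in[0,1]$ sit at node $1$. The follower minimizes $\sum_iy_i^q$ over $[0,1]^n$ subject to $y_1\ge x$ and $y_i\ge(a_i/a_{i-1})y_{i-1}$. Assumption~\ref{as:curv} holds because
\begin{equation}\label{eq:power}
(s^{q-1}-t^{q-1})(s-t)\ge|s-t|^q\qquad(s,t\ge0).
\end{equation}
The KKT conditions hold with $y_i=xa_i$ and $\mu_i=qx^{q-1}a_i^{-1}\sum_{j\ge i}a_j^q$. Comparison with an integral gives $\sum_{j\ge i}a_j^q\le qa_i$, so $\mu_i\le q^2$. Changing $x$ from $0$ to $1$ moves the response by exactly $\sum_ia_i=\E(\{1\})$.

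For the partially curved case, use a single tree from Step 3 of Appendix~\ref{app:lower}, with one leader variable at its root. It has $n\le2^{qk_2+1}$ nodes, and its leaves move by $2^{k_1}=\Omega(n^{1-1/q})$ in total. \qed

\section{Analysis of the Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:alg}}

\paragraph{Accuracy.} If $B_i\subseteq S$, then $\mu_i$ does not occur in the first sum of \eqref{eq:gap}. So Step~\ref{step:mu} of the algorithm does not change the minimum of $H_\gamma$ over $\X^S\times\Y^S\times\M$.

Each of the $\cO(n)$ terms of $H_\gamma$ is $C\gamma$-Lipschitz and involves at most $C$ blocks. Passing to the nets raises the minimum by at most $C\gamma\epsilon^qn=C\epsilon n$. Since $\gamma^{-1/(q-1)}=\epsilon$, Theorem~\ref{thm:pen} gives
\begin{equation}\label{eq:pinned}
\Phi_S(\hat x)\le\inf_{\X^S}\Phi_S+C\epsilon n .
\end{equation}
This remains true if each term is evaluated only to accuracy $\epsilon$.

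Given $x\in\X$, let $x'\in\X^S$ agree with it outside $S$. Apply Theorem~\ref{thm:loc} to the pairs $(\hat x,\hat x)$ and $(x,x')$:
\[
\Phi(\hat x)\le\Phi_S(\hat x)+C\E(S)\le\Phi_S(x')+C\epsilon n+C\E(S)\le\Phi(x)+C\epsilon n+C\E(S).
\]
Finally, $\E(S)\le C\E(K)$, because $|S|\le C|K|$ and $1+\dist(i,K)\le(1+2R)(1+\dist(i,S))$.

\paragraph{Running time.} We first check that every nonconstant term depends only on a ball of radius at most $2R$ that avoids $K$. A stationarity term has $i\notin S$, so its ball of radius $2R$ avoids $K$. The term $f_i$ and the $i$-th complementarity term are constant if $B_i\subseteq S$. Otherwise $\dist(i,K)>R$, and $B_i$ avoids $K$. A ball of $G$ that avoids $K$ is also a ball of $G-K$.

Compute a tree decomposition of $G-K$ by Lemma~\ref{lem:tw}(a). Enlarge each bag to its radius-$2R$ neighborhood in $G-K$. The new bags containing a node correspond to the old bags that meet a connected ball, so they form a subtree. The new bags have size at most $C(\tau+1)$, and each term fits in the enlargement of any bag that contained its center. Each node has $\epsilon^{-\cO(1)}$ possible values of $(x_i,y_i,\mu_i)$. Lemma~\ref{lem:tw}(b) gives the stated time. \qed

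\subsection{Proof of Theorem~\ref{thm:planar}}

Run breadth-first search in each component of $G$. For an integer $T\ge2$ and $a\in\{0,\dots,T-1\}$, let $K_a$ be the union of the layers with index congruent to $a$ modulo $T$. By Lemma~\ref{lem:tw}(c), $G-K_a$ has treewidth $\cO(T)$. Let $K$ be a set $K_a$ that minimizes $\E(K_a)$. It can be found in time $\cO(Tn)$.

In the partially curved case, $|K|\le n/T$, so $\E(K)\le nT^{-1/p}$.

In the fully curved case, $\dist(i,K_a)$ is at least the cyclic distance modulo $T$ between $a$ and the layer of $i$. For a fixed $i$, each cyclic distance occurs for at most two values of $a$. Averaging over $a$ gives
\[
\E(K)\le\frac{2n}{T}\sum_{r=1}^Tr^{-1/p}\le
\begin{cases}Cn\,T^{-1}\ln T,&p=1,\\ Cn\,T^{-1/p},&p>1.\end{cases}
\]

Take $T$ to be a large multiple of $\epsilon^{-1}\ln\epsilon^{-1}$ if $p=1$, and of $\epsilon^{-p}$ if $p>1$. Apply Theorem~\ref{thm:alg} with accuracy parameter $\epsilon/(2C)$. The error is at most $\epsilon n$, and the time is $2^{\cO(T\ln\epsilon^{-1})}n$. \qed

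\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $Q$ be a graph with $N\ge2$ vertices and maximum degree $3$. Call its vertices and edges \emph{items}. For $x\in[0,1]^N$, define signals and weights by
\[
s_a=x_a,\quad\chi_a=-\deg(a)\quad\text{for a vertex }a,\qquad
s_{ab}=\max(x_a,x_b),\quad\chi_{ab}=2\quad\text{for an edge }ab .
\]
Summing over the items $j$ gives
\[
\cut(x):=\sum_j\chi_js_j=\sum_{ab}|x_a-x_b| .
\]
This is the expected size of the cut obtained by thresholding $x$ at a uniform level. Hence its maximum is the maximum cut of $Q$, and any $x$ can be rounded in polynomial time to a cut of size at least $\cut(x)$.

\paragraph{Step 1: the circuit.} The construction has parameters $\sigma\in(0,1]$ and integers $k_1\ge1$, $k_2\ge0$. All follower variables lie in $[0,1]$. The CCs are \emph{gates} of three kinds:
\[
\text{input: }y_a\ge\sigma x_a,\qquad\text{copy: }y'\ge y,\qquad\text{split: }y'+y''\ge y .
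\]
We say that a gate \emph{enters} the variables on its left side and \emph{leaves} the variable on its right side.

Each item $j$ has a root variable $y_j$, and each vertex root has an input gate. Draw the incidence graph of $Q$ with straight segments in general position. There are at most $3N$ segments and $\cO(N^2)$ crossings. At each crossing, place a node holding one variable for each of the two segments. Along the segment from $a$ to $ab$, join consecutive variables by copy gates, which forms a chain from $y_a$ to $y_{ab}$.

Below each root, attach a complete binary tree of depth $k_1+k_2$. In its first $k_1$ levels, each child is joined to its parent by a copy gate. In its last $k_2$ levels, each pair of children is joined to its parent by a split gate. The leader minimizes
\[
f=-\sum_j\chi_j\cdot(\text{sum of the leaves of tree }j).
\]
The underlying graph is planar with maximum degree at most $5$, and $R=1$ suffices. In all cases below, $2^{k_1+k_2}=\Theta(N)$, so $n=\Theta(N^2)$.

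Define a feasible point $y^\circ$ as follows. Interior variables of chains from $a$ equal $\sigma x_a$. The root and the copy levels of tree $j$ equal $\sigma s_j$. Its $l$-th split level equals $2^{-l}\sigma s_j$. Then
\begin{equation}\label{eq:gain}
f(y^\circ)=-\Lambda\cut(x),\qquad\Lambda:=2^{k_1}\sigma .
\end{equation}

\paragraph{Step 2: multipliers.} For each edge $ab$, give multiplier zero to the last gate on the chain from an endpoint with the smaller value of $x$. All other gates are tight at $y^\circ$, and exactly one of them enters each variable. Define their multipliers from the leaves upward by
\begin{equation}\label{eq:balance}
\text{multiplier entering }y=\frac{\partial g}{\partial y}(y^\circ)+\text{sum of the multipliers leaving }y .
\end{equation}
Each $g$ below is convex, nondecreasing, and symmetric within every level of a tree. So the multipliers are nonnegative, and the two children of a split gate prescribe the same value. Equation \eqref{eq:balance} says that $\nabla_yL=0$. Thus $y^\circ$ is optimal for the follower, and $\Phi=-\Lambda\cut$. Assumption~\ref{as:curv} will follow from \eqref{eq:power}, so it remains to bound the multipliers.

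\paragraph{Step 3: a partially curved follower.} Let $u$ consist of the leaves, and let $g$ be the sum of their $q$-th powers. Take $\sigma=1$, let $k_2$ be the least integer with $2^{qk_2}\ge N$, and put $k_1=\lfloor(q-1)k_2\rfloor$.

All split gates of tree $j$ have multiplier $q(2^{-k_2}s_j)^{q-1}$. The multiplier doubles at each copy level on the way up. So the total leaving a root into its tree is at most $q\,2^{k_1-(q-1)k_2}\le q$. Multipliers are constant along chains, and a vertex root feeds one tree and at most three chains. Hence $M=4q$ suffices. Moreover, $\Lambda=2^{k_1}\ge\frac12N^{1-1/q}$.

\paragraph{Step 4: a fully curved follower.} Let $g$ be the sum of the $q$-th powers of all variables. Take $k_2=0$ and $k_1=\lceil\log_2N\rceil$. Let $\sigma$ be the largest power of two not exceeding $N^{-1/(q-1)}$.

By \eqref{eq:balance}, each nonzero multiplier is a sum of derivatives of $g$ over the variables below its gate. These lie in at most three chains and four trees, so there are $\cO(N)$ of them. Each derivative is at most $q\sigma^{q-1}\le q/N$. Hence $M=\cO(q)$ suffices. Moreover, $\Lambda\ge\frac12N^{1-1/(q-1)}$.

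\paragraph{Step 5: conclusion.} In both cases, $\Lambda\ge\frac12N^{1-1/p}$ and $n=\Theta(N^2)$. Take $\eta,c_0$ from Lemma~\ref{lem:cut}. For a small constant $c_1>0$, the choice $\epsilon=c_1N^{-1/p}$ gives $\epsilon n\le\Lambda\eta N$. By \eqref{eq:gain}, an $\epsilon$-optimal decision then yields a cut within $\eta N$ of the maximum. A running time of $2^{c\epsilon^{-p}}n^{\cO(1)}$ with $c<c_0c_1^p$ would contradict Lemma~\ref{lem:cut}. This proves (a).

For (b), use Step 4 with $q=2$ and $\sigma=1$. Then $\Lambda\ge N$, so a fixed $\epsilon_0$ satisfies $\epsilon_0n\le\Lambda\eta N$. With $g=\|y\|^2$, we have $\alpha=2$ and $M=\cO(N)=\cO(\sqrt n)$. With $g=\|y\|^2/N$, the response is the same, $M=\cO(1)$, and $\alpha=2/N$. Lemma~\ref{lem:cut} gives NP-hardness in both cases. \qed

\section{Analysis of the Network Design Application}\label{app:nd}

\subsection{Proof of Theorem~\ref{thm:nd}(a)}

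Assign each link to its tail and each market to its origin. The conditions $z_P\ge0$ and $u_k=\sum_Pz_P\le1$ define the sets $\Y_i$. Bounded degree and bounded route length give Assumption~\ref{as:local}. Since $\phi''\ge4/(1+2\kappa)$ and $g$ is linear in $z$, Assumption~\ref{as:curv} holds with $q=2$.

The zero flow is feasible and the constraints are polyhedral, so a multiplier $\mu\ge0$ exists. We call $\mu(P)=\sum_{e\in P}\mu_e$ the price of route $P$. Then
\begin{equation}\label{eq:ndL}
L=\sum_kw_k\Big[\sum_{P\in\mathcal P_k}\big(t_P+\mu(P)\big)z_P+t_k^{\rm ext}(1-u_k)+\phi(u_k)\Big]-\langle\mu,x\rangle .
\end{equation}
Put $A=\max_{[0,1]}|\phi'|$ and $M=1+A+\max_kt_k^{\rm ext}$. If $\mu(P)\ge M$, lowering $z_P$ and $u_k$ by the same amount strictly decreases the bracket. So such a route is unused in every minimizer of \eqref{eq:ndL}.

Now replace each $\mu_e$ by $\min(\mu_e,M)$. Routes whose price changes cost at least $M$ both before and after, so the minimum of each bracket is unchanged. The term $-\langle\mu,x\rangle$ does not decrease, since $x\ge0$. The truncated multiplier is therefore dual optimal, and Assumption~\ref{as:mult} holds. Theorem~\ref{thm:planar} applies with $p=2$. \qed

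\subsection{Proof of Theorem~\ref{thm:nd}(b)}

We realize the circuit of Appendix~\ref{app:lower} with $\sigma=1$ and $k_1=k_2=\lceil\log_4N\rceil$. All demands equal $1$, and all construction costs are zero.

\paragraph{Gates.} Each circuit variable $y$ becomes a \emph{relay market} with fare zero and two routes. The \emph{on} route is meant to carry $y$, and the \emph{off} route $1-y$. Each gate becomes a link. This link is used by the on route of the variable that the gate leaves, and by the off routes of the variables that it enters. Its capacity is fixed at $1$ for a copy gate and at $2$ for a split gate. For an input gate, the planner chooses the capacity in $[0,1]$, and we write it as $1-x_a$. When all relay markets are fully served, these capacity constraints are exactly the gate inequalities.

\paragraph{Leaves.} At each leaf $y$, add two markets with one route each and with shares $u,u'$. Add two links of fixed capacity that impose
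\[
y+u\le\tfrac12,\qquad u+u'\le1,
\]
where the first is used by the on route of the leaf. The fares of $(u,u')$ are $(0,2)$ in the tree of an edge, and $(\deg(a),0)$ in the tree of a vertex $a$.

\paragraph{Layout.} Replace each node of the planar circuit by a small disc and each edge by a thin corridor. Put the endpoints of each market, and each link defined above, in the disc of the corresponding node. A route must visit at most five of these links, all in its own disc or adjacent ones. Connect them by private roads of capacity $1$, and place a junction wherever roads cross.

Only boundedly many routes enter any disc or corridor, so boundedly many crossings suffice in each. The road network is thus planar, with bounded degree, bounded route length and $\Theta(N^2)$ nodes. Using the private roads, choose link times so that all routes take the same bounded time $t_0$. With $A'=\max_{[0,1]}\phi''$, set $t^{\rm ext}=t_0+A+8A'$ for the relay markets and $t^{\rm ext}=t_0+A$ for the others.

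\paragraph{The response.} Let the relay markets carry $y^\circ$ on their on routes and $1-y^\circ$ on their off routes. A leaf of tree $j$ has $y=2^{-k_2}s_j\le\frac12$. There, set $u=\frac12-y$ and $u'=\frac12+y$. Both added links are tight. Give them, in order, the prices
\[
\pi=\phi'(\tfrac12+y)-\phi'(\tfrac12-y)\in[0,2A'y],\qquad\nu=A-\phi'(\tfrac12+y)\ge0 .
\]
The brackets of $u$ and $u'$ in \eqref{eq:ndL} have derivatives $-A+\phi'(u)+\pi+\nu=0$ and $-A+\phi'(u')+\nu=0$. So both are minimized.

Give the private roads price zero. Price the gates by \eqref{eq:balance}, with the derivative replaced by $\pi$ at each leaf and by zero elsewhere. The two routes of each relay market then have the same price. As in Step 3 of Appendix~\ref{app:lower}, this price is at most $4\cdot2^{k_1}\cdot2A'2^{-k_2}=8A'$. The market's bracket therefore depends only on its total share and is nonincreasing in it. Full service minimizes it, with any split between the routes.

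The flow is feasible, it minimizes \eqref{eq:ndL}, and only tight links have positive prices. It is therefore optimal. Summing the fares gives
\[
\Phi=\text{constant}-2^{k_1}\cut(x),\qquad 2^{k_1}\ge\sqrt N .
\]
Step 5 of Appendix~\ref{app:lower} now applies with $p=2$. \qed

\subsection{Proof of Theorem~\ref{thm:nd}(c)}

Run Algorithm~\ref{alg:main} with $(x^0,y^0)=(0,0)$. If $x\in\X^S$, all links leaving nodes of $S$ are closed, so markets with origin in $S$ carry no flow. The true response then lies in $\Y^S$. By Lemma~\ref{lem:gap}(c), $\Phi_S=\Phi$ on $\X^S$.

We claim that $\inf_{\X^S}\Phi\le\Phi^*+C|S|$. Take any $x\in\X$, with a response $y$ and a multiplier $\mu\in\M$. Call a market \emph{affected} if one of its routes uses a link with tail in $S$. There are at most $C|S|$ such markets. Modify $(x,y,\mu)$ in three steps.
\begin{enumerate}
\item Raise the price of each link with tail in $S$ to $M$.
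\item Let each affected market choose a minimizer of its bracket in \eqref{eq:ndL} at the new prices. Links with tail in $S$ now carry no flow.
\item Set the capacity equal to the new load on every link that has its tail in $S$ or lies on a route of an affected market. This is allowed because capacities are free.
\end{enumerate}
Unaffected markets face their old prices. Links not reset in the third step keep their load, capacity and price, and the reset links are tight. Hence the new flow satisfies the KKT conditions for the new design, which lies in $\X^S$. Only $C|S|$ variables have changed, which proves the claim.

By \eqref{eq:pinned}, $\Phi(\hat x)\le\Phi^*+C(\epsilon n+|K|)$. In the proof of Theorem~\ref{thm:planar} we have $|K|\le n/T$, so $T=\cO(1/\epsilon)$ suffices. This gives the stated running time. \qed

\end{document}
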